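# Precomputed Gadget Games Must Grow Linearly to Recover Optimal Continuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gadget games let a player refine its strategy in a subgame while keeping only a summary of the rest of a zero-sum game. Kubíček, Lisý, and Sandholm asked whether some gadget can recover the *optimal continuation strategy* without growing linearly with the length $T$ of the game so far. We show that no *precomputed* gadget can, meaning one whose summary depends on the subgame only through the blueprint's values at its root. With $n\ge2$ opponent information sets at the root, exact recovery requires $\Omega(nT)$ nodes in the worst case, even with arbitrary real payoffs and priors. For bounded payoffs and small $\epsilon$, recovery within $\epsilon$ requires $\Omega(n\min\{T,(c/\epsilon)^{n/2}\})$ bits, while $(C/\epsilon)^{n/2}\log(2/\epsilon)$ bits suffice for every $T$. Here $c$ and $C$ are absolute constants. We also bound what equilibrium refinement can achieve. A solver with $S\ge1$ bits of summary and $Q$ lookups into the past guarantees at most a $(1+o(1))/n$ share of the best gadget equilibrium's improvement whenever $S(Q+1)=o(T/n)$. Finally, if the player's past strategy is fixed and the opponent has at most $w$ information sets in each past public state, a gadget with error $\epsilon$ can be maintained during play in $(\log(4T)/\epsilon)^{O(w)}$ bits.

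## 1 Introduction

In an imperfect-information game, the right way to play a subgame depends on what the opponent could have done instead of entering it. Real-time search must therefore carry some information about the past. The resolving, max-margin, and reach max-margin gadget games carry very little: the player's reach probabilities and one value per opponent information set (Burch et al., 2014; Moravčík et al., 2016; Brown and Sandholm, 2017). This is enough to do no worse than a precomputed blueprint.

Kubíček et al. (2026a) showed that equilibria of the same gadget game can perform very differently in the full game. They select among them with a prior, which gives *gadget game sequential equilibria* (GGSE). Their ideal target is the optimal continuation strategy, and they give a game in which neither the resolving nor the max-margin gadget recovers it. The *full gadget* of Milec et al. (2024) does recover it, given an exact value function, by retaining the whole path to the subgame. Its size is linear in the length of that path, and both papers ask whether this growth can be avoided. Later work extends gadgets to reinforcement learning (Kubíček et al., 2026b) and to multiplayer games (Li and Huang, 2026). The earlier negative results we know of concern particular gadgets.

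We study all gadgets whose summary of the past is formed before the subgame is searched. Our contributions are as follows.

1. Exact recovery requires a gadget as large as the full gadget, up to a constant factor, on a family of games of length $T$ (Theorem 1).
2. For error $\epsilon$, linear growth is necessary until $T$ reaches $(\Theta(1)/\epsilon)^{n/2}$, and a new gadget stops growing at that scale (Theorems 2 and 3).
3. With a summary of $o(T/n)$ bits, no choice of prior or refinement guarantees asymptotically more than the $1/n$ share available with no summary. We prove a time-space trade-off that also covers solvers that revisit the past (Theorem 4).
4. When the opponent has few information sets along the whole path, an approximate gadget of size polylogarithmic in $T$ can be updated move by move (Theorem 5).

The lower bounds rest on one construction. It shows that a long, narrow game can make the value of a subgame strategy equal to the minimum of $T$ prescribed affine functions.

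The other tools are borrowed. Hiding many instances so that only one matters is the index argument of one-way communication (Kremer et al., 1999), used for convex sets by Kane et al. (2019). Counting the dimension of messages comes from mechanism design (Mount and Reiter, 1974). The exponent $n/2$ and the packing and covering ideas behind it are due to Dudley (1974) and Bronshtein (1976). The trade-off parallels Yao's (1990) bound for inverting permutations and uses the multi-instance method (see Chung et al., 2020). The online gadget combines tree contraction (Miller and Reif, 1985) with merge-and-reduce (Bentley and Saxe, 1980).

## 2 Background and Notation

We consider finite two-player zero-sum games with perfect recall. Player 1 maximizes a payoff in $[-1,1]$ and solves a subgame rooted at a public state. The *trunk* is everything outside the subgame, and the *path* is the sequence of public states leading to the root. The *length* $T$ is the number of public states at which play can leave the path. Everything that branches off at the $t$-th of them is *exit* $t$. The *width* is the largest number of Player 2's information sets in a public state of the path, including the root.

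Player 2 has information sets $1,\dots,n$ at the root. We discard those that chance and Player 1's blueprint never reach. For a subgame strategy $\sigma$ of Player 1, let $v_s(\sigma)$ be the expected payoff conditional on information set $s$ when Player 2 best responds. It is concave in the sequence form of $\sigma$. Write $\bar\sigma$ for the blueprint's subgame strategy. Player 1's equilibrium strategies in the resolving gadget game are exactly those with $v(\sigma)\ge v(\bar\sigma)$.

### 2.1 Optimal Continuation

Let $U(\sigma)$ be the largest payoff that Player 1 can guarantee when it follows the blueprint at information sets preceding the subgame, plays $\sigma$ in the subgame, and plays freely elsewhere. Let $U^*=\max_\sigma U(\sigma)$. The *loss* of $\sigma$ is $U^*-U(\sigma)$, and its *gain* is $U(\sigma)-U(\bar\sigma)$. A strategy has zero loss exactly when it is part of an optimal continuation strategy in the sense of Kubíček et al. (2026a, Definition 3).

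**Lemma 1.** *There is a function $F$, determined by the trunk and the blueprint, such that $U(\sigma)=F(v(\sigma))$. It has the form*
$$F(v)=\min_{(y,c)\in Y}\ \big(c+\langle y,v\rangle\big),$$
*where $Y$ is compact and its elements satisfy $y\ge0$, $\|y\|_1\le1$, and $|c|\le1$. In particular, $F$ is monotone and concave.*

All proofs are in Appendix A.

### 2.2 Precomputed Gadgets

The *root data* consist of $v(\bar\sigma)$ and the reach probabilities of the root histories under chance and each player's blueprint.

**Definition 1.** A *scheme with $S$ bits* for $(n,T)$ consists of an encoder and a solver, defined on all games of length $T$ with $n$ root information sets. The encoder reads the trunk, the blueprint on the trunk, and the root data, and writes $S$ bits. The solver reads these bits, the subgame, the blueprint on the subgame, and the root data, and returns $\sigma$. Both have unlimited computation and may share random coins. In a scheme with $Q$ *lookups*, the solver may also read $Q$ exits in full, chosen adaptively. Unless stated otherwise, $Q=0$.

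Unsafe solving, resolving, max-margin, and GGSE with the blueprint prior use only the root data, so they have $S=0$. A lookup reveals at least as much as any number of value-function calls at that exit.

The encoder's ignorance of the subgame is essential. An encoder that solved the trunk and subgame together could put the optimal values into a resolving gadget, but it would then have done the solver's work already.

Counting bits excludes gadgets with infinitely precise payoffs, so we also use a second measure.

**Definition 2.** A deterministic scheme has *$N$ real parameters* if its summary is a label from a finite set and a vector $\theta\in\mathbb R^N$. For each label, subgame, and root data, we require the set of pairs $(\theta,\sigma)$ for which the solver may return $\sigma$ to be semialgebraic. The encoder may be an arbitrary function.

A gadget game with at most $M$ nodes outside the subgame has finitely many possible shapes and $O(M)$ payoffs, probabilities, and prior weights. Its Nash equilibria and its GGSE are first-order definable from these numbers. By the Tarski–Seidenberg theorem, it is a scheme with $O(M)$ real parameters.

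## 3 Example

Suppose Player 2 has four root information sets: two *addresses*, $A_1$ and $A_2$, and two *colors*, red and green. The trunk has two exits, and exit $t$ stores a color $z_t$. The construction in the next section lets us arrange that
$$F(v)=\tfrac16\min\{v_{A_1}+v_{z_1},\ v_{A_2}+v_{z_2}\}.$$

There are two possible subgames. In subgame $j$, Player 1 either passes or calls a color. Passing pays 0. A call pays 1 against the matching color and against the address other than $A_j$, and pays 0 otherwise. The blueprint passes, so the root data do not reveal $j$.

Every strategy is an equilibrium strategy of both the resolving and the max-margin gadget game. Yet in subgame $j$, the value $U(\sigma)$ is one sixth of the probability of calling $z_j$. A prior fixed in advance ranks the two calls the same way in both subgames, so it cannot favor the correct call in both when $z_1\ne z_2$.

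The subgame thus selects which exit matters, and a summary made in advance must be ready for each exit. Our lower bounds extend this effect to $T$ exits.

## 4 Exact Recovery

Call an affine function $L(v)=\langle a,v\rangle+b$ *admissible* if $a\ge0$, $\|a\|_1\le1$, and $b\in[0,1]$. We would like Player 2 to choose among $T$ such functions. A direct choice does not work: Player 2 would remember it, and the root would have $nT$ information sets. Instead, we let Player 2 choose an exit only in histories that never reach the subgame. A guessing game at the exit then ties this choice to Player 2's distribution at the root.

**Lemma 2.** *For any admissible $L_1,\dots,L_T$, there is a trunk of length $T$ and width at most $2n+2$, with $n$ root information sets, such that*
$$F(v)=\tfrac13\min_t L_t(v)\qquad\text{for all }v\in[0,1]^n.$$
*Player 1 never acts on the path. The path is the same for all choices of the functions, and $L_t$ affects only exit $t$, which has $O(n^2)$ nodes.*

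All our lower bounds use these trunks. Because Player 1 has no past moves, $U^*$ is the value of the whole game. The loss of $\sigma$ is therefore a lower bound on the exploitability of every strategy that plays $\sigma$ in the subgame.

**Theorem 1.** *Let $n,T\ge2$. If a scheme for $(n,T)$ with $N$ real parameters returns only strategies of zero loss, then $N\ge(n-1)\lfloor T/2\rfloor$.*

The full gadget for these trunks has $O(nT)$ nodes, with the exits evaluated by a value function. No exact precomputed gadget game is smaller by more than a constant factor. Linear growth is already necessary when the opponent has two information sets at the root.

## 5 Approximate Recovery

One might expect a fixed tolerance to let the player forget most of a long history. In the worst case, this becomes possible only once the history is exponentially long in $n$.

**Theorem 2.** *Let $n\ge2$, $T\ge1$, and $0<\epsilon\le1/288$. If a scheme for $(n,T)$ with $S$ bits has expected loss at most $\epsilon$ in every game, then*
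$$S\ \ge\ \frac n{17}\,\min\Big\{T,\ (10^5\epsilon)^{-n/2}\Big\}.$$

For the upper bound, take pairs $(y_k,c_k)$, $k=1,\dots,K$, with $y_k\ge0$ and $\|y_k\|_1\le1$. In the *multi-prior gadget game*, Player 2 secretly chooses $k$. Chance then enters root information set $s$ with probability $y_{k,s}$, and ends the game with payoff 0 with the remaining probability. All payoffs are shifted by $c_k$. The max-margin gadget is the case in which the $y_k$ are the unit vectors. In the sequence-form linear program, the gadget adds $K$ constraints to a single copy of the subgame.

**Theorem 3.** *For every trunk, blueprint, and $0<\epsilon\le1$, there is a multi-prior gadget with $K\le(500/\epsilon)^{n/2}$ such that, for every subgame, each equilibrium strategy of Player 1 has loss at most $\epsilon$. It can be written in $O(Kn\log(2/\epsilon))$ bits.*

For unrestricted $T$, the two theorems agree up to the constant in the base and a factor $O(\log(2/\epsilon))$. We have not optimized the constants.

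## 6 Limits of Equilibrium Refinement

A more modest goal is to obtain a reasonable share of the gain of the best equilibrium of the resolving gadget game. A share of $1/n$ follows from the averaging argument familiar from bargaining theory (Sobel, 1981).

**Observation 1.** *There is a scheme with no summary whose gain is at least $1/n$ times the gain of every equilibrium strategy of the resolving gadget game.*

The next theorem shows that a large summary does not improve this guarantee asymptotically. It allows unsafe solvers and solvers that revisit the past after seeing the subgame.

**Theorem 4.** *Let $n,T\ge2$ and $0<\delta\le1$. Consider a scheme for $(n,T)$ with $S\ge1$ bits and $Q$ lookups, where*
$$S(Q+1)\le\frac{\delta^2T}{4n}.$$

*(a) There is a game in which the blueprint has exploitability $E>0$, some equilibrium strategy of the resolving gadget game has gain $E$, and the scheme's expected gain is at most $(1+3\delta)E/n$.*

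*(b) If $k=n-2\lceil18\ln T\rceil\ge2$, there is a game with the first two properties in which $E=1/12$ and the scheme's expected gain is at most $(1+2\delta)E/k$.*

In both parts, the resolving gadget game has a solution that is part of an exact equilibrium of the whole game. The scheme lacks the information needed to select it. In part (a), $E$ is exponentially small in $T$. Part (b) shows that the obstacle persists at constant exploitability when $n$ is large compared with $\log T$.

## 7 Maintaining a Gadget During Play

The encoder of Theorem 3 sees the whole trunk at once. Applying it again after every move could accumulate $T$ errors. We avoid this by approximating the payoffs at the exits. Play leaves the path at most once, so errors at different exits combine by a maximum rather than a sum.

**Theorem 5.** *Suppose the path has width at most $w$ and length at most a known $T$. Suppose also that, in the definition of $U$, Player 1's strategy is fixed at all its information sets on the path, as in the full gadget. For $0<\epsilon\le1$, an encoder can read the path and its exits once, in order, and retain $(\log_2(4T)/\epsilon)^{O(w)}$ bits between steps. After each step, these bits describe a gadget game whose equilibrium strategies have loss at most $\epsilon$ for every subgame.*

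By Theorem 2, the exponential dependence on $w$ is necessary for small $\epsilon$. We make no claim about the time needed to process an exit.

The same proof identifies the source of the linear growth. It is Player 1's freedom to adapt its play at the exits, which the definition of optimal continuation allows.

**Observation 2.** *If Player 1 must follow the blueprint everywhere outside the subgame, there is a precomputed gadget with $O(n)$ nodes whose equilibrium strategies exactly minimize exploitability under this restriction.*

## 8 Conclusions and Future Research

Among precomputed gadgets, the linear growth of the full gadget cannot be removed. It is necessary for exact recovery and, for fixed $n$, for any guaranteed share above $1/n$. For additive error $\epsilon$, it is necessary up to length $(\Theta(1)/\epsilon)^{n/2}$ and can be avoided beyond that scale.

These are worst-case results on constructed games, so they do not conflict with the gains of GGSE observed on benchmarks. They show that a strong guarantee for a small gadget must use further structure of the game. Finding such structure in poker or dark chess is one direction for future work. It also remains open whether online maintenance can attain the size in Theorem 3, and how many nodes approximate recovery requires when payoffs have unlimited precision.

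## A Proofs of Theorems and Observations

### Proof of Lemma 1

Let $\tau$ be Player 1's sequence-form strategy in the trunk. Its permitted values form a polytope, because the fixed information sets are closed under taking predecessors. Let $x$ be Player 2's sequence-form strategy in the trunk, and let $A(\tau,x)$ be the contribution of the trunk's leaves to the expected payoff.

The probability $y_s(x)$ of reaching root information set $s$ is linear in $x$ and independent of $\tau$. By perfect recall, the distribution within $s$ depends on neither strategy, and Player 2 can best respond separately after each $s$. Hence
$$U(\sigma)=\max_\tau\min_x\big[A(\tau,x)+\langle y(x),v(\sigma)\rangle\big].$$
Exchange the maximum and minimum by the minimax theorem, and put $c(x)=\max_\tau A(\tau,x)$. ∎

### Proof of Lemma 2

Write $L_t(v)=\langle a_t,v\rangle+b_t$. Set $a_{t,0}=1-\|a_t\|_1$ and $v_0=0$, so that $a_t$ becomes a distribution on $\{0,\dots,n\}$.

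Player 2 secretly chooses a type $s\in\{0,\dots,n\}$. Chance privately tells Player 2 that it is *main*, with probability $1/3$, or *side*, with probability $2/3$. There follow $T$ rounds. In each round, a side type publicly exits or continues, and it must exit by round $T$. A main type always continues, except that main type 0 ends the game in round $T$ with payoff 0. Main types $1,\dots,n$ then form the root of the subgame.

When a side type $s$ exits in round $t$, chance draws a decoy $s'$ from $a_t$. If $s'=s$, the payoff is $b_t/2$. Otherwise, Player 1 sees the unordered pair $\{s,s'\}$ and names one element. It receives $(b_t+1)/2$ for naming $s$ and $(b_t-1)/2$ for naming $s'$.

Player 1's strategies at exit $t$ correspond to antisymmetric matrices $x^t$ with entries in $[-1,1]$. The entry $x^t_{s,s'}$ is the probability of naming $s$ minus that of naming $s'$. If Player 2 chooses type $s$ and exit $t$, the expected payoff is
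$$\tfrac13\Big(v_s+b_t+\sum_{s'}a_{t,s'}x^t_{s,s'}\Big).$$
The choice $x^t_{s,s'}=v_{s'}-v_s$ makes this equal to $L_t(v)/3$ for every $s$ and $t$. Conversely, if Player 2 draws $s$ from $a_t$ and uses exit $t$, antisymmetry makes the expected payoff $L_t(v)/3$ against every strategy. ∎

### Conventions for the Lower Bounds

In each subgame below, Player 1 moves once, Player 2 does not move, and payoffs lie in $[0,1]$. Player 1 always has an extra action, *pass*, which pays 0. The blueprint passes in the subgame and is uniform elsewhere for both players. This has three consequences.

- The root data depend only on $n$ and $T$, so the summary cannot depend on which subgame is attached.
- Every $\sigma$ satisfies $v(\sigma)\ge0=v(\bar\sigma)$, so it is an equilibrium strategy of the resolving gadget game.
- The blueprint guarantees exactly $\min_t b_t/3=U(\bar\sigma)$, so its exploitability is $U^*-U(\bar\sigma)$.

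If a construction has fewer than $T$ affine functions, we repeat one. The next lemma lets the scale of the subgame's payoffs serve as an address.

**Lemma 3.** *Let $0<\gamma\le1/2$, let $g_1,\dots,g_J:\mathbb R_+^n\to\mathbb R_+$ be positively homogeneous, and put*
$$G(v)=\min_{t\le J}\big(\gamma^{J-t}g_t(v)+\gamma^{J+2t+1}\big).$$
*Then $G(\gamma^{3j}x)\le\gamma^{J+2j}(g_j(x)+\gamma)$ for all $j\le J$ and $x\ge0$. Equality holds if $g_j(x)\le1$ and $g_t(x)\ge2\gamma$ for all $t$.*

*Proof.* The right side is the term $t=j$. Under the extra conditions, it is at most $2\gamma^{J+2j}$. A term with $t>j$ is at least $\gamma^{J+2j-1}\cdot2\gamma$. A term with $t<j$ is at least $\gamma^{J+2j-1}\ge2\gamma^{J+2j}$. ∎

### Proof of Theorem 1

Let $J=\lfloor T/2\rfloor$, $D=(n-1)J$, and $\gamma=1/(8n)$. For $\alpha\in(\frac1{2n},\frac1n)^D$, define
$$g_t(x)=\min\Big\{x_n,\ \sum_{i<n}\alpha_{t,i}x_i\Big\}.$$
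The function $G$ of Lemma 3 is a minimum of $2J$ admissible functions, so Lemma 2 gives a trunk with $F=G/3$.

For each $j\le J$ and $i<n$, define a test subgame. Player 1 observes nothing and chooses $i$, $n$, or pass. Each of the first two actions pays $\gamma^{3j}$ against the type with the same number, and 0 otherwise. If they are played with probabilities $p$ and $q$, Lemma 3 gives
$$3U(\sigma)\le\gamma^{J+2j}\big(\min\{q,\alpha_{j,i}p\}+\gamma\big).$$
The right side has the unique maximizer $p_{j,i}=1/(1+\alpha_{j,i})$, $q=1-p_{j,i}$. At this point $p_{j,i}\ge1/2$, so $g_t(p_{j,i}e_i+qe_n)\ge1/(4n)=2\gamma$ for every $t$, and equality holds. This maximizer is therefore the only strategy of zero loss. As $\alpha$ varies, the vector $(p_{j,i})$ fills an open box in $\mathbb R^D$.

For each label, consider those $\theta$ at which every test subgame has exactly one possible output. They form a semialgebraic subset of $\mathbb R^N$, on which the map to the $D$ output probabilities is semialgebraic. A semialgebraic map does not increase dimension (Bochnak et al., 1998, Theorem 2.8.8), so its image has dimension at most $N$. One summary must serve all tests for a given $\alpha$, so these finitely many images cover the open box. Hence $N\ge D$. ∎

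### Proof of Theorem 2

Put $\eta=\sqrt{18\epsilon}\le1/4$ and $B=\lfloor n/2\rfloor\ge n/3$. Norms in this proof are Euclidean.

*Addresses.* Take a maximal subset of $[\frac14,\frac12]^n$ with pairwise distances at least $4\eta\sqrt n$. Balls of that radius around its points cover the cube, and each has volume at most $(4\eta\sqrt{2\pi e})^n$. The subset therefore has at least
$$(16\eta\sqrt{2\pi e})^{-n}\ge(10^5\epsilon)^{-n/2}$$
points. Keep $T$ of them, or all of them if there are fewer, and call them $u_1,\dots,u_M$.

*Trunks.* Choose $z_1,\dots,z_M\in\{\pm1\}^B$. Define $\zeta_t\in\mathbb R^n$ by $\zeta_{t,2b-1}=z_{t,b}$ and $\zeta_{t,2b}=-z_{t,b}$, with last coordinate 0 if $n$ is odd. Let $\varphi(v)=\frac1n\sum_s(v_s-v_s^2/2)$ and
$$L_t(v)=\varphi(v)+\frac{\|v-u_t\|^2}{2n}+\frac\eta n\langle\zeta_t,v-u_t\rangle.$$
The quadratic terms cancel, so $L_t$ is affine. Its slopes $(1-u_{t,s}+\eta\zeta_{t,s})/n$ lie in $[0,1/n]$. Its constant term is $\|u_t\|^2/(2n)-\eta\langle\zeta_t,u_t\rangle/n$. This lies in $[0,1]$, because $\|u_t\|^2/(2n)\in[\frac1{32},\frac18]$ and $|\langle\zeta_t,u_t\rangle|\le n/8$. Thus $L_t$ is admissible, and we apply Lemma 2.

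*Subgames.* Fix $j\le M$. Put $r_s=1-u_{j,s}$ and
$$d_{2b-1}=\frac{r_{2b}}{r_{2b-1}+r_{2b}},\qquad d_{2b}=-\frac{r_{2b-1}}{r_{2b-1}+r_{2b}},$$
with $d_n=0$ if $n$ is odd. In subgame $j$, Player 1 observes $\lceil s/2\rceil$ and chooses $+$, $-$, or pass. The first two actions pay $u_{j,s}\pm\eta d_s$.

Let $x_b$ be the probability of $+$ minus that of $-$ after observation $b\le B$. Then $v(\sigma)\le v^x$, where $v^x_s=u_{j,s}+\eta x_{\lceil s/2\rceil}d_s$ and an unpaired coordinate equals $u_{j,n}$. Equality holds if Player 1 never passes. Within each pair, $d$ is orthogonal to $r$ and $d_{2b-1}-d_{2b}=1$. Therefore
$$L_j(v^x)=\varphi(u_j)+\frac{\eta^2}{n}\langle z_j,x\rangle.$$

We claim that $L_j$ is the smallest of the functions at $v^x$. Since $\|v^x-u_j\|\le\eta\sqrt n$, we have $L_j(v^x)-\varphi(v^x)\le\frac32\eta^2$. For $t\ne j$, the number $R=\|v^x-u_t\|/\sqrt n$ is at least $3\eta$, so
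$$L_t(v^x)-\varphi(v^x)\ge R^2/2-\eta R\ge\tfrac32\eta^2.$$
Comparing $\sigma$ with the pure strategy $x=z_j$ now gives
$$U^*-U(\sigma)\ \ge\ \frac{\eta^2}{3n}\big(B-\langle z_j,x\rangle\big)\ \ge\ 2\epsilon\Big(1-\frac{\langle z_j,x\rangle}{B}\Big).$$

*Counting.* Draw $z=(z_1,\dots,z_M)$ uniformly. Let $X\in[-1,1]^{MB}$ collect the scheme's outputs on the $M$ subgames. The assumed loss bound implies $\mathbb E\langle z,X\rangle\ge MB/2$.

For fixed coins, $X$ is determined by the summary, so it takes at most $2^S$ values. Massart's (2000) inequality states that, for $K$ fixed vectors in $[-1,1]^m$ and uniform $z\in\{\pm1\}^m$, the expected largest inner product with $z$ is at most $\sqrt{2m\ln K}$. Thus $MB/2\le\sqrt{2MBS\ln2}$, and
$$S\ge\frac{MB}{8\ln2}\ge\frac{nM}{17}.\qquad∎$$

### Proof of Theorem 3

For each $v\in[-1,1]^n$, fix a pair $(y(v),c(v))$ attaining the minimum in Lemma 1. Put $\delta=\sqrt\epsilon$ and label $v$ with the integer vector $\lfloor(v-ny(v))/\delta\rfloor$. A label has $\ell_1$ norm at most $L=\lfloor 2n/\delta+n\rfloor$. The number of labels is therefore at most
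$$2^n\binom{L+n}{n}\le(8e/\delta)^n\le(500/\epsilon)^{n/2}.$$
For each label that occurs, keep the pair of one representative.

Let $v$ have pair $(y,c)$, and let its representative $v'$ have pair $(y',c')$. Optimality at $v'$ gives $c'-c\le\langle y-y',v'\rangle$. Using $\langle p,q\rangle\le\|p+q\|_2^2/4$, we obtain
$$0\le c'+\langle y',v\rangle-F(v)\le\langle y'-y,v-v'\rangle\le\frac{\|(v-ny)-(v'-ny')\|_2^2}{4n}\le\frac\epsilon4.$$

Round each kept $y$ down to multiples of $\epsilon/(8n)$, and each kept $c$ to a multiple of $\epsilon/8$. A pair then takes $O(n\log(2/\epsilon))$ bits, and its affine function changes by at most $\epsilon/4$ on the cube. The minimum $\hat F$ of the rounded functions satisfies $|\hat F-F|\le\epsilon/2$.

In the resulting multi-prior gadget game, $\sigma$ guarantees exactly $\hat F(v(\sigma))$. An equilibrium strategy maximizes this quantity, so its loss is at most $\epsilon$. ∎

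### Proof of Observation 1

For each $s$, let $\sigma^s$ maximize $v_s(\sigma)$ subject to $v(\sigma)\ge v(\bar\sigma)$. Return the sequence-form average $\sigma$ of these $n$ strategies. For every $\sigma'$ with $v(\sigma')\ge v(\bar\sigma)$, concavity of $v$ gives
$$v(\sigma)\ge\big(1-\tfrac1n\big)v(\bar\sigma)+\tfrac1n v(\sigma').$$
The claim follows because $F$ is monotone and concave. ∎

### Proof of Theorem 4

We first isolate the information argument.

**Lemma 4.** *Let $S,Q,\delta,n,T$ be as in Theorem 4, and let $k\le n$. Draw a uniform permutation $\pi$ of $[T]$ and independent uniform $z_1,\dots,z_T\in[k]$. Box $t$ contains $(\pi(t),z_{\pi(t)})$. An algorithm receives $S$ bits of advice about the boxes and an independent uniform $j\in[T]$. It opens at most $Q$ boxes and outputs $x\in\mathbb R_+^k$ with $\|x\|_1\le1$. Then $\mathbb E[x_{z_j}]\le(1+2\delta)/k$.*

*Proof.* By averaging, we may fix the coins. Let $g=\lceil S/\delta\rceil\le2S/\delta$, so that $g(Q+1)/T\le\delta/(2k)$. For a fixed advice string $\mu$, let $p_\mu$ be the average of $x_{z_j}$ over $j$. It is a function of the boxes.

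Run the algorithm with the string $\mu$ on independent uniform indices $j_1,\dots,j_g$, and let $X_h$ be the score $x_{z_{j_h}}$ of run $h$. Then $\mathbb E[p_\mu^g]=\mathbb E[X_1\cdots X_g]$. After run $h$, also open the box containing $j_h$, so that $X_h$ is determined by what has been seen.

Condition on everything seen before run $h$. At that time, $R\le(h-1)(Q+1)$ boxes are open. The probability that the box containing $j_h$ is already open, or is found during the run, is at most
$$\frac RT+\Big(1-\frac RT\Big)\frac Q{T-R}=\frac{R+Q}T\le\frac\delta{2k}.$$
Otherwise, $z_{j_h}$ is uniform given the transcript, and the expected score is at most $1/k$. The conditional expectation of $X_h$ is thus at most $\beta=(1+\delta/2)/k$, and $\mathbb E[p_\mu^g]\le\beta^g$. By Jensen's inequality,
$$\mathbb E\Big[\max_\mu p_\mu\Big]\le\Big(\sum_\mu\mathbb E[p_\mu^g]\Big)^{1/g}\le2^{S/g}\beta\le(1+\delta)\beta\le\frac{1+2\delta}k.\qquad∎$$

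In both parts of the theorem, we define an admissible function $L_j$ from $(j,z_j)$ and place $L_{\pi(t)}$ at exit $t$. The order does not affect $F$. Opening box $t$ simulates a lookup of exit $t$, and subgame $j$ will depend only on $j$. Lemma 4 then applies with $x_i$ equal to the probability of action $i$.

*Part (a).* Use Lemma 4 with $k=n$. Use Lemma 3 with $J=T$, $\gamma=\delta/(3n)$, and $g_j(v)=v_{z_j}$, and let $L_j$ be the $j$-th term of $G$. In subgame $j$, Player 1 observes nothing. Action $i\in[n]$ pays $\gamma^{3j}$ against type $i$ and $2\gamma\cdot\gamma^{3j}$ against every other type.

Every strategy has $v_{z_j}(\sigma)\le\gamma^{3j}\min\{1,\,x_{z_j}+2\gamma\}$, and action $z_j$ meets the equality conditions of Lemma 3. Hence
$$3U(\sigma)\le\gamma^{T+2j}(x_{z_j}+3\gamma),\qquad 3U^*=\gamma^{T+2j}(1+\gamma).$$
Also $0\le3U(\bar\sigma)\le\gamma^{T+2j+1}$. It follows that $E=U^*-U(\bar\sigma)\ge\gamma^{T+2j}/3$, and that the gain of $\sigma$ divided by $E$ is at most $x_{z_j}+3\gamma$.

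By Lemma 4, this ratio has expectation at most $(1+3\delta)/n$ over $(\pi,z,j)$ and the coins. Some fixed $(\pi,z,j)$ gives the required game.

*Part (b).* Let $m=\lceil18\ln T\rceil$. By Hoeffding's inequality, the words at Hamming distance less than $m/3$ from a given word form at most a fraction $e^{-m/18}\le1/T$ of $\{0,1\}^m$. Greedy selection therefore gives words $\omega_1,\dots,\omega_T$ with pairwise distances at least $m/3$.

Use $2m$ address types $(\ell,\beta)\in[m]\times\{0,1\}$ and $k=n-2m$ color types. Set
$$L_j(v)=\frac3{4m}\sum_{\ell=1}^m v_{(\ell,\omega_{j,\ell})}+\frac14v_{z_j}.$$
In subgame $j$, Player 1 observes nothing. Action $i\in[k]$ pays 1 against color $i$ and against every address $(\ell,\beta)$ with $\beta\ne\omega_{j,\ell}$. It pays 0 otherwise.

Every strategy has $L_j(v(\sigma))=x_{z_j}/4$. Under action $z_j$, each other function is at least $\frac3{4m}\cdot\frac m3=\frac14$. Thus $U^*=1/12$, $U(\bar\sigma)=0$, and $U(\sigma)\le x_{z_j}/12$. Lemma 4 and averaging finish the proof. ∎

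### Proof of Theorem 5

*Blocks.* A *block* represents a segment of the path. It has one formula for each of Player 2's information sets at the start of the segment. The gates are $\min(a,b)$ and $\lambda a+(1-\lambda)b$, with fixed weights $\lambda\in[0,1]$. A leaf is either a *variable* or a *port*. There is one variable for each of Player 2's information sets at the end of the segment, and it occurs once in the block. The block also has a compact convex set $P$ of permitted port vectors, with coordinates in $[-1,1]$.

Consecutive blocks are stacked by substituting formulas for variables. The *function* of a stack that begins at the start of the game maps $v$ to the largest value of its formula over all permitted port vectors.

Cut the path into segments with one exit each, and discard information sets that chance and Player 1 never reach. Backward induction for Player 2 turns each segment into a block. Each variable occurs once by perfect recall, and the weights are fixed because Player 1's strategy on the path is fixed. The ports are Player 2's information sets and terminal outcomes immediately off the path.

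Let $P$ contain the vectors with coordinates in $[-1,1]$ that are dominated by the best-response values at these ports for some strategy of Player 1 in the exit. These values are concave in the sequence form, so $P$ is convex. Strategies at different exits can be chosen independently, and formulas are monotone. The function of this stack is therefore $F$.

*Contraction.* Replace each maximal subformula without variables by one new port. Then consider a maximal chain of gates that each have one input without variables. Each such gate has the form
$$x\mapsto\min\{\beta,\ \lambda\alpha+(1-\lambda)x\},$$
taking $\lambda=0$ or $\beta=1$ as needed. This form is closed under composition. If the outer map has index 1 and the inner map has index 2, the composition has
$$1-\lambda=(1-\lambda_1)(1-\lambda_2),\qquad \lambda\alpha=\lambda_1\alpha_1+(1-\lambda_1)\lambda_2\alpha_2,$$
$$\beta=\min\{\beta_1,\ \lambda_1\alpha_1+(1-\lambda_1)\beta_2\}.$$
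If $\lambda=0$, take $\alpha=1$. We can thus replace the chain by one such map with new ports $\alpha$ and $\beta$.

There are at most $w$ variables, so there are fewer than $2w$ chains. At most $w$ formulas have no variables. The contracted block therefore has at most $5w$ ports and $3w$ weights.

The new port vector is a coordinatewise concave function $\Psi$ of the old one. Permit every vector with coordinates in $[-1,1]$ that is dominated by $\Psi(p)$ for some $p\in P$. This set is compact and convex, and the function of the stack is unchanged.

*Rounding.* Put $h=\lfloor\log_2T\rfloor+1$ and $\delta=1/\lceil4h/\epsilon\rceil$. To round a contracted block, move each point of $P$ to a nearest point of the grid of spacing $\delta$, and take the convex hull. Since $P$ is convex, the new set is within Hausdorff distance $\delta$ of $P$ in $\ell_\infty$. Also round each weight to a multiple of $\delta/(6wT)$. The block can now be stored as a bitmap of at most $(2/\delta+1)^{5w}$ bits and $O(w\log(wT/\delta))$ further bits.

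The formula of a stack is 1-Lipschitz in $\ell_\infty$ as a function of all its ports together. Changing one weight by $\xi$ changes the formula by at most $2\xi$. Rounding up to $T$ blocks at once therefore changes the function of the stack by at most
$$\delta+3wT\cdot\frac{2\delta}{6wT}=2\delta.$$

*Maintenance.* Contract and round each arriving segment, and give it level 0. Whenever two adjacent blocks have the same level, merge them, taking the product of their port sets. Contract and round the result, and increase its level by one. There are at most $h$ levels, and at most $h$ blocks remain between steps. This gives the stated memory bound.

At any time, the stack is the one obtained by first doing all operations of level 0, then all of level 1, and so on. Its function $\hat F$ thus satisfies $|\hat F-F|\le2\delta h\le\epsilon/2$.

*The gadget game.* Minimum gates become decisions of Player 2, who observes all moves in the gadget. Averaging gates become chance nodes, and variable $s$ leads to root information set $s$. The ports of each block form one information set of Player 1. There, Player 1 chooses a stored grid point and receives its coordinate at the port that was reached.

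With $\sigma$ in the subgame, the most Player 1 can guarantee is $\hat F(v(\sigma))$. Every equilibrium strategy therefore has loss at most $\epsilon$. ∎

### Proof of Observation 2

Treat the whole path as one block, with one formula and $n$ variables. When Player 1's strategy is fixed throughout the trunk, every port is a constant. Contraction without rounding leaves $O(n)$ gates and constants. Turn this formula into a game as above, with the constants as terminal payoffs. The payoff guaranteed by $\sigma$ in this game equals the payoff guaranteed in the original game by the blueprint combined with $\sigma$. ∎
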